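\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for the Cauchy-Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of Chok and Vasil for the Cauchy-Simplex, a method for minimizing a convex function over the probability simplex in $\mathbb{R}^n$. The rates are $\log(n)/T$ for the gradient flow and $\log(n)/\sum_t\eta_t$ for the linear scheme with learning rates $\eta_t$. In both cases, an average of the logarithms of the weights grows at least as fast as the final error, while no weight can exceed one. We also observe that the published learning-rate condition for the scheme fails at every non-optimal iterate. Our proof makes no use of this defect and works under a weaker condition that can be met. Finally, we remove the condition: if the gradient is $L$-Lipschitz, then for all learning rates $\eta_t\le 1/L$ that keep the weights positive, the errors $\eps_t$ satisfy the sharp bound $\prod_t(1+\eta_t\eps_t)\le n$.
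\end{abstract}

\noindent\textbf{Keywords:} Convex Optimization, Simplex, Gradient Flow, Multiplicative Weights

\section{Introduction}
Choosing a portfolio, weighting a panel of experts and projecting onto a convex hull all amount to optimizing a probability vector. We consider a continuously differentiable convex function $f:\mathbb{R}^n\to\mathbb{R}$ and the problem
\begin{equation}\label{eq:problem}
\min_{w\in\Delta^n}f(w),\qquad \Delta^n=\Big\{w\in\mathbb{R}^n\ \Big|\ w_i\ge0,\ \sum_i w_i=1\Big\}.
\end{equation}

\citet{chok} approach (\ref{eq:problem}) through a gradient flow and its forward Euler discretization, which they call the Cauchy-Simplex. Their main result is a convergence rate for the last iterate, given in continuous time (their Theorem~8) and in discrete time (their Theorem~9).

We prove both statements, with the same constants, by one argument. It has no auxiliary lemmas and uses no property of relative entropy. In discrete time, the discretization error of each step is cancelled by the decrease of $f$ in that same step, so a single telescoping sum finishes the proof.

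Section~\ref{sec:previous} reviews the known proofs and the ideas we borrow, and Section~\ref{sec:algorithm} recalls the method. Section~\ref{sec:proof} proves the two rates and explains a defect in the published learning-rate condition. Section~\ref{sec:extension} removes that condition, and Section~\ref{sec:applications} applies the result to convex hulls. The proof of the two rates does not depend on these last two sections or on the appendix.

\section{Previous Works}\label{sec:previous}
The flow is the replicator equation of \citet{taylor}, and the discrete update is the linearized exponentiated gradient step of \citet{kivinen}. Such dynamics are usually analyzed in one of two ways.

\textit{Divergence arguments} track a Bregman divergence between a minimizer and the iterate. \citet{alvarez} obtain $\mathcal{O}(1/T)$ rates for Hessian Riemannian gradient flows in this way. Relative entropy also governs the rates of \citet{zhao} for the multiplicative gradient method on PET-type objectives, and of \citet{bhaya} for a different, geodesic, discretization on the simplex.

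The proof of \citet{chok} is of this type, and it is the only earlier proof of their discrete theorem that we know. It establishes a one-step bound on the relative entropy and a progress bound for $f$. It then iterates the progress bound from every time $t$ up to $T$, exchanges the order of the resulting double sum, and compares that sum with the accumulated error. Lastly, it bounds the relative entropy at both endpoints.

\textit{Weight arguments} bound the logarithm of each weight from below and compare it with the total mass. This is the analysis of the Prod algorithm \citep{cesa}. With a constant learning rate, the Cauchy-Simplex update is that of ML-Prod with equal rates \citep{gaillard}, and for the log-loss it is Soft-Bayes \citep{orseau}. In continuous time the corresponding regret is at most $\log n$ \citep{sorin}. These results concern cumulative loss, and in discrete time they carry an error term that accumulates.

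Our proof is a weight argument, closest to that of \citet[Theorem~1]{gaillard}. Its potential is the logarithm of the classical Lyapunov function $\prod_i w_i^{u_i}$ \citep{hofbauer}. Paying for the error of a step with its own descent is a familiar device for gradient and mirror descent \citep[see, e.g.,][]{lu}. For the flow, we only condense known reasoning. The main simplification is for the scheme, and we have not found the bound of Section~\ref{sec:extension} in earlier work.

\section{The Algorithm}\label{sec:algorithm}
Fix a solution $u$ of (\ref{eq:problem}). Define the error, the centered gradient and its variance by
\[
\eps(w)=f(w)-f(u),\qquad h_i(w)=\partial_i f(w)-w\cdot\nabla f(w),\qquad V(w)=\sum_i w_i\,h_i(w)^2,
\]
and write $\eps_t$, $h^t$ and $V_t$ for their values at $w^t$. Vector norms are Euclidean, and we always start from $w^0=(1/n,\dots,1/n)$. The Cauchy-Simplex \emph{flow} is
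\begin{equation}\label{eq:flow}
\frac{dw_i^t}{dt}=-w_i^t\,h_i^t,
\end{equation}
and the \emph{linear scheme} is
\begin{equation}\label{eq:scheme}
w_i^{t+1}=w_i^t\,(1-\eta_t h_i^t),\qquad\text{where}\quad \eta_t>0\quad\text{and}\quad \gamma_t:=\eta_t\max_i h_i^t<1.
\end{equation}
Chok and Vasil write the last requirement as $\eta_t<\eta^{t,\max}$.

Both versions keep the weights positive: the scheme because $\gamma_t<1$, and the flow because $w_i^t=w_i^0\exp(-\int_0^t h_i^s\,ds)$. Both keep the sum equal to one, since the identity $\sum_i w_ih_i=(w\cdot\nabla f)(1-\sum_i w_i)$ makes $1-\sum_i w_i^t$ solve a homogeneous linear equation with initial value zero.

On $\Delta^n$ we thus have $\sum_i w_ih_i=0$. This identity and convexity give, respectively,
\begin{equation}\label{eq:basic}
\sum_i w_ih_i\,\partial_i f=V\qquad\text{and}\qquad -u\cdot h=\nabla f\cdot(w-u)\ \ge\ \eps.
\end{equation}

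\section{Convergence Proof}\label{sec:proof}
We treat the flow first and the scheme second, using the same potential
\[
\Phi_t=\sum_i u_i\log(n\,w_i^t).
\]
It starts at $\Phi_0=0$, and $\Phi_T\le\log n$ because every weight is at most one.

\begin{theorem}[Convergence of the Flow; Chok and Vasil, Theorem 8]\label{thm:flow}
Let $f$ be convex and continuously differentiable, and let $w^t$ solve (\ref{eq:flow}) on $[0,T]$ with $T>0$. Then
\[
f(w^T)-f(u)\ \le\ \frac{\log n}{T}.
\]
\end{theorem}

\begin{proof}
By (\ref{eq:basic}), $d\eps_t/dt=-V_t\le0$, and so $d\Phi_t/dt=-u\cdot h^t\ge\eps_t\ge\eps_T$ on $[0,T]$. Hence $T\eps_T\le\Phi_T\le\log n$.
\end{proof}

For the scheme we use Taylor's formula with integral remainder: for $x<1$,
\begin{equation}\label{eq:taylor}
\log(1-x)=-x-x^2\,C(x),\qquad\text{where}\quad C(x)=\int_0^1\frac{s\,ds}{1-xs}.
\end{equation}
The integrand increases with $x$, so $C$ is positive and increasing on $(-\infty,1)$. For $\gamma\neq0$, the value $C(\gamma)=\gamma^{-2}\log(e^{-\gamma}/(1-\gamma))$ is the constant $C_\gamma$ of Chok and Vasil.

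\begin{theorem}[Convergence of the Scheme; Chok and Vasil, Theorem 9]\label{thm:scheme}
Let $f$ be convex with $L$-Lipschitz gradient, and let $T\ge1$. Run (\ref{eq:scheme}) with $\eta_t\le1/L$ and
\begin{equation}\label{eq:published}
C(\gamma_t)\,\max_i\,(h_i^t)^2\ \le\ \tfrac12V_t
\end{equation}
for $0\le t<T$. Then
\begin{equation}\label{eq:rate}
f(w^T)-f(u)\ \le\ \frac{\log n}{\sum_{t=0}^{T-1}\eta_t}.
\end{equation}
More generally, (\ref{eq:rate}) holds when (\ref{eq:published}) is replaced by the weaker condition
\begin{equation}\label{eq:weaker}
C(\gamma_t)\sum_i u_i\,(h_i^t)^2\ \le\ \big(1-\tfrac12L\eta_t\big)V_t.
\end{equation}
\end{theorem}

\begin{proof}
An average is at most a maximum and $L\eta_t\le1$, so (\ref{eq:published}) implies (\ref{eq:weaker}). A function with $L$-Lipschitz gradient satisfies $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac L2\|y-x\|^2$ \citep[Lemma~1.2.3]{nesterov}. Take $x=w^t$ and $y=w^{t+1}$. The linear term is $-\eta_tV_t$ by (\ref{eq:basic}), and $\|y-x\|^2\le\eta_t^2V_t$ since $w_i^2\le w_i$. Thus
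\begin{equation}\label{eq:descent}
\eps_t-\eps_{t+1}\ \ge\ \eta_t\big(1-\tfrac12L\eta_t\big)V_t\ \ge\ 0.
\end{equation}
Consequently,
\begin{align*}
\Phi_{t+1}-\Phi_t\ &=\ \sum_i u_i\log(1-\eta_th_i^t)\\
&\ge\ -\eta_t\,u\cdot h^t-\eta_t^2\,C(\gamma_t)\sum_i u_i(h_i^t)^2
&&\text{by (\ref{eq:taylor}) and }\eta_th_i^t\le\gamma_t,\\
&\ge\ \eta_t\eps_t-\eta_t(\eps_t-\eps_{t+1})
&&\text{by (\ref{eq:basic}), (\ref{eq:weaker}) and (\ref{eq:descent}).}
\end{align*}
The last line equals $\eta_t\eps_{t+1}$, which is at least $\eta_t\eps_T$. Summing over $t<T$ gives $\eps_T\sum_t\eta_t\le\Phi_T\le\log n$.
\end{proof}

\begin{remark}[On the Learning Rate]\label{rem:empty}
Condition (\ref{eq:published}) is the published hypothesis with its denominator cleared. It can hold only when $h^t=0$, in which case $w^t$ is optimal by (\ref{eq:basic}). Indeed, if $h^t\ne0$, then $\sum_iw_i^th_i^t=0$ forces $\gamma_t>0$. So $C(\gamma_t)>C(0)=\frac12$, whereas $V_t\le\max_i(h_i^t)^2$. Read literally, the published discrete theorem is therefore vacuous.

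The proof above does not rely on this, and (\ref{eq:weaker}) can hold along a whole non-optimal trajectory. Take $n=2$, $f(w)=1-w_1$ and $L=\eta_t=\frac12$. With $p=w_1^t\in[\frac12,1)$, the condition reads $C(p/2)(1-p)^2\le\frac78\,p(1-p)$, which is true because $C(\frac12)=4\log2-2<\frac78$. The next section gives hypotheses that can be met for every $f$.
\end{remark}

\section{Extension: Removing the Learning-Rate Condition}\label{sec:extension}
Along the flow, $e^{\Phi_t}$ grows at relative rate at least $\eps_t$. The scheme obeys the exact Euler analogue: each step multiplies $e^{\Phi_t}$ by at least $1+\eta_t\eps_t$. The reason is that $\nabla f(u)$ is constant on the support of $u$. The update factors on that support can therefore differ only as much as $\nabla f(w^t)$ differs from $\nabla f(u)$, and this difference creates enough slack in the convexity inequality to pay for their spread.

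\begin{theorem}\label{thm:product}
Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex with $L$-Lipschitz gradient, and run (\ref{eq:scheme}) with $\eta_t\le1/L$. Then $\eps_t$ is non-increasing and, for every $T\ge1$,
\[
\prod_{t=0}^{T-1}(1+\eta_t\eps_t)\ \le\ n.
\]
In particular, a constant learning rate $\eta$ gives $f(w^T)-f(u)\le(n^{1/T}-1)/\eta$.
\end{theorem}

Since $h$ is bounded on $\Delta^n$, every sufficiently small constant learning rate is allowed. We also recover the rate (\ref{eq:rate}), either up to a shift in time or exactly.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:product}, let $S_T=\sum_{t<T}\eta_t$.
\begin{enumerate}
\item[(i)] If all $\eta_t\le\bar\eta$ and $S_T>\frac12\bar\eta\log n$, then $\eps_T\le\log(n)/(S_T-\frac12\bar\eta\log n)$.
\item[(ii)] There is a $c>0$, depending only on $f$, such that (\ref{eq:rate}) holds whenever $\sum_{t<T}\eta_t^2\le c$.
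\end{enumerate}
\end{corollary}

For example, $\eta_t=a(t+1)^{-2/3}$ with small $a>0$ gives (\ref{eq:rate}) for all $T$, with $S_T\to\infty$. Appendix~\ref{sec:appendix} proves the theorem and the corollary.

\begin{remark}[Sharpness]
Take $n\ge2$, $f(w)=1-w_1$, $L=\frac12$ and $\eta_t=1$. Then $\gamma_t=w_1^t<1$ and $w_1^{t+1}=w_1^t(1+\eps_t)$, so $\eps_t=(1-1/n)^{2^t}$. The product in Theorem~\ref{thm:product} equals $nw_1^T$ and tends to $n$, so the bound $n$ cannot be lowered. The same example shows that (\ref{eq:rate}) becomes false if (\ref{eq:published}) is simply deleted. For $n=2^{15}$ and $T=12$, Bernoulli's inequality gives $\eps_T\ge7/8$, while $\log(n)/T<0.87$.
\end{remark}

\section{Applications}\label{sec:applications}
We illustrate Theorem~\ref{thm:product} on the first test problem of \citet{chok}, the projection of a point $y\in\mathbb{R}^d$ onto the convex hull of $x_1,\dots,x_n$. Let $A\neq0$ be the matrix with rows $a_i=x_i-y$. The objective is $f(w)=\|wA\|^2$, and $L=2\|A\|_{\mathrm{op}}^2$. Writing $b=wA$ and completing the square,
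\[
h_i(w)=2(a_i-b)\cdot b\ \le\ \tfrac12\|a_i\|^2\ \le\ \tfrac14L.
\]
The constant learning rate $\eta=1/L$ therefore has $\gamma_t\le\frac14$ at every step. With no line search, we obtain
\[
f(w^T)-f(u)\ \le\ 2\|A\|_{\mathrm{op}}^2\,\big(n^{1/T}-1\big),
\]
and the right side is asymptotic to $2\|A\|_{\mathrm{op}}^2\log(n)/T$ as $T\to\infty$.

\section{Conclusion}
Both convergence rates of the Cauchy-Simplex follow from the growth of $\sum_iu_i\log(nw_i)$ and the bound $w_i\le1$. The same potential shows that the linear scheme converges at rate $\mathcal{O}(1/T)$ for any constant learning rate $\eta\le1/L$ that preserves positivity. We have not treated learning rates chosen by a line search, which may exceed $1/L$.

\appendix
\section{Proofs for the Extension}\label{sec:appendix}

\subsection{Proof of Theorem \ref{thm:product}}
\begin{proof}
Inequality (\ref{eq:descent}) did not use (\ref{eq:published}) or (\ref{eq:weaker}), so $\eps_t$ is non-increasing. Fix $t$, drop it from the notation, and put
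\[
y_i=1-\eta h_i,\qquad \mu=\sum_iu_iy_i=1+\eta\,\nabla f(w)\cdot(w-u),\qquad r=\frac{\eta}{\sqrt2}\,\|\nabla f(w)-\nabla f(u)\|.
\]
A convex function on $\mathbb{R}^n$ with $(1/\eta)$-Lipschitz gradient satisfies
\[
f(x)\ \ge\ f(z)+\nabla f(z)\cdot(x-z)+\frac\eta2\,\|\nabla f(x)-\nabla f(z)\|^2
\]
for all $x,z$ \citep[Theorem~2.1.5]{nesterov}. Apply this with $(x,z)=(w,u)$, where $\nabla f(u)\cdot(w-u)\ge0$ by optimality, and then with $(x,z)=(u,w)$. After multiplying by $\eta$, we get
\begin{equation}\label{eq:slack}
\eta\eps\ \ge\ r^2\qquad\text{and}\qquad \mu\ \ge\ 1+\eta\eps+r^2.
\end{equation}

Let $i,j$ lie in the support of $u$. Both directions $\pm(e_i-e_j)$ are feasible at $u$, so $\partial_if(u)=\partial_jf(u)$ and
\[
|y_i-y_j|=\eta\,\big|(e_i-e_j)\cdot(\nabla f(w)-\nabla f(u))\big|\ \le\ 2r.
\]
These $y_i$, and their mean $\mu$, thus lie in an interval of length $2r$. Their variance is at most their mean squared distance from its midpoint, so $\sum_iu_i(y_i-\mu)^2\le r^2$. By (\ref{eq:slack}), they also satisfy
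\[
y_i\ \ge\ \mu-2r\ \ge\ 1+2r^2-2r\ \ge\ \tfrac12.
\]

For $y\ge\frac12$ we have $\mu\log(y/\mu)\ge(y-\mu)-(y-\mu)^2$. Indeed, the difference of the two sides vanishes at $y=\mu\ge1$ and has derivative $(y-\mu)(2-1/y)$. Averaging with the weights $u_i$ gives\footnote{The bound $\prod_iy_i^{u_i}\ge\mu-r^2$ is a case of the refined arithmetic-geometric mean inequality of \citet{cartwright}.}
\[
e^{\Phi_{t+1}-\Phi_t}=\prod_iy_i^{u_i}\ \ge\ \mu\,e^{-r^2/\mu}\ \ge\ \mu-r^2\ \ge\ 1+\eta\eps,
\]
where the last step is (\ref{eq:slack}). Multiply over $t<T$ and use $e^{\Phi_T}\le n$. For a constant learning rate, monotonicity then gives $(1+\eta\eps_T)^T\le n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}
\begin{proof}
(i) Since $\eps_t\ge\eps_T$ and $\log(1+x)\ge x/(1+x/2)$ for $x\ge0$, Theorem~\ref{thm:product} gives $\log n\ge S_T\eps_T/(1+\bar\eta\eps_T/2)$. Solving for $\eps_T$ proves the claim.

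(ii) We may assume $\eps_0>0$, so that $n\ge2$ and $V_0>0$. We have $\|w^t-w^0\|\le S_t\max_{\Delta^n}\|h\|$, and $V$ is continuous. Hence there is a $\tau\in(0,\log(n)/\eps_0]$, depending only on $f$, such that $V_t\ge V_0/2$ whenever $S_t<\tau$. Set $c=V_0\tau^2/(4\eps_0^2)$.

If $S_T<\tau$, then $S_T\eps_T\le\tau\eps_0\le\log n$. Otherwise, let $m\le T$ be the first index with $S_m\ge\tau$. Summation by parts, (\ref{eq:descent}) and $2S_{t+1}\eta_t\ge S_{t+1}^2-S_t^2$ give
\[
\sum_{t<T}\eta_t\eps_t-S_T\eps_T=\sum_{t<T}S_{t+1}(\eps_t-\eps_{t+1})\ \ge\ \frac{V_0}{4}\sum_{t<m}S_{t+1}\eta_t\ \ge\ \frac{V_0\tau^2}{8}=\frac{c\,\eps_0^2}{2}.
\]
On the other hand, Theorem~\ref{thm:product} and $\log(1+x)\ge x-x^2/2$ for $x\ge0$ give $\sum_{t<T}\eta_t\eps_t\le\log n+c\,\eps_0^2/2$. Subtracting yields $S_T\eps_T\le\log n$.
\end{proof}

\end{document}
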